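# Simple Momentum Suffices for signSGD: Faster Rates and Nonsmooth Convergence from an Information Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard analysis of signSGD with momentum pays for the lag between the momentum and the current gradient. Faster or more general guarantees have therefore required extrapolation, error feedback, or a softened sign. We show that the plain method does not pay this price, once its initial state is perturbed by a polynomially small random amount. With one sample per step and only a bound on the variance, the moving average of its iterates converges at rate $O(T^{-2/7})$ when the Hessian is Lipschitz, improving on $O(T^{-1/4})$. With weight decay, its last iterate converges at rate $\tilde O(T^{-1/2})$ on convex problems, improving on $O(T^{-1/3})$. If the learning rate is randomly jittered, no smoothness is needed: the convex rate persists, and Goldstein stationary points of any Lipschitz function are found in $O(\delta^{-1}\epsilon^{-3})$ steps. The results hold in every norm, so they also cover normalized SGD and Muon with heavy-ball momentum. They all follow from one inequality. Since the iteration is invertible and contracts volume slowly, its state holds, on average, almost no information about the sample it has just used.

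## 1. Introduction

We study the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}f(x;\xi).\tag{1}$$

Bernstein et al. (2018) proposed to solve it by following the sign of a moving average of stochastic gradients:

$$m^t=\theta m^{t-1}+(1-\theta)\nabla f(x^t;\xi^t),\qquad x^{t+1}=x^t-\gamma\,\mathrm{Sign}(m^t).\tag{2}$$

Sun et al. (2023) proved that this simple momentum removes the need for large batches and symmetric noise. Their proof, like that of Cutkosky & Mehta (2020), treats $m^t$ as an estimate of $\nabla f(x^t)$. For an $L$-smooth objective with initial gap $\Delta$ and noise level $\sigma$, it bounds the average gradient norm, up to dimension factors, by

$$\frac{\Delta}{\gamma T}+\sigma\sqrt{1-\theta}+\frac{L\gamma}{1-\theta}.\tag{3}$$

We call the last term the *lag term*. It limits the rate to $T^{-1/4}$ however smooth $f$ is, and it is infinite when $f$ is not smooth. To reach $T^{-2/7}$ under a Lipschitz Hessian, Sun et al. modify (2) and query the gradient at an extrapolated point. This leaves open how much simple momentum achieves on its own.

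We prove that the lag term can be dropped from the analysis. Our results concern Algorithm 1. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a Borel map $\mathcal S$ such that

$$\|\mathcal S(m)\|\le1,\qquad\langle m,\mathcal S(m)\rangle=\|m\|_*.$$

The $\ell_\infty$ norm gives $\mathcal S=\mathrm{Sign}$. The Euclidean norm gives normalized SGD, and the spectral norm gives Muon (Jordan et al., 2024) with exact orthogonalization. A step of length $h$ with weight decay $\lambda\ge0$ is

$$\Phi_h(x,m)=x-h\,\mathcal S(m)\quad(\lambda=0),\qquad \Phi_h(x,m)=e^{-\lambda h}x-\frac{1-e^{-\lambda h}}{\lambda}\,\mathcal S(m)\quad(\lambda>0).$$

> **Algorithm 1** signSGD with simple momentum, in a general norm
>
> **Require:** $\gamma_t>0$, $0<\theta_t<1$, weight decay $\lambda\ge0$, jitter $0\le\eta\le1$, radius $r>0$
>
> **Initialization:** draw $x^1$ and $m^0$ independently and uniformly from $\{\|x\|\le r\}$ and $\{\|m\|_*\le r\}$
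>
> **for** $t=1,2,\dots$
>
> - **step 1:** draw $\xi^t\sim\mathcal D$ and set $m^t=\theta_tm^{t-1}+(1-\theta_t)\nabla f(x^t;\xi^t)$
> - **step 2:** draw $u^t$ uniformly from $[1-\eta,1+\eta]$ and set $x^{t+1}=\Phi_{\gamma_tu^t}(x^t,m^t)$
>
> **end for**

All draws are independent. With constant parameters, $\lambda=\eta=0$ and $\mathcal S=\mathrm{Sign}$, this is exactly (2) from a random start. The cost of a small radius is logarithmic in $1/r$, so $r=T^{-100}$ is allowed.

### 1.1. Additional related works

**Sign and normalized momentum.** Jiang et al. (2025) improve the dimension dependence of the $T^{-1/4}$ rate. Pethick et al. (2025) and Kovalev (2025) treat general norms, and Tao et al. (2026) prove lower bounds under first-order smoothness. The known $T^{-2/7}$ guarantees for normalized updates use extrapolation (Cutkosky & Mehta, 2020; Sun et al., 2023; Kovalev, 2025; Zhang & Lin, 2026). With weight decay, Algorithm 1 is the stochastic Frank–Wolfe method of Mokhtari et al. (2020), who prove the rate $T^{-1/3}$ for smooth convex objectives.

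**Nonsmooth objectives.** Sign descent can fail on convex Lipschitz functions (Karimireddy et al., 2019). So can its momentum version and Muon, for a fixed momentum parameter (Parshakova et al., 2026). The proposed repairs are error feedback and unbiased stochastic signs (Yu et al., 2026). Cutkosky et al. (2023) obtain the optimal complexities $\delta^{-1}\epsilon^{-3}$ and $\epsilon^{-7/2}$ with clipped momentum. We borrow the use of random step lengths from Zhang & Cutkosky (2024), and the use of averaged iterates from Fang et al. (2019) and Ahn & Cutkosky (2024).

**Reversibility and information.** Maclaurin et al. (2015) observe that momentum SGD can be run backwards by storing about $\log_2(1/\theta)$ bits per parameter per step. Schwartzman (2021) uses reversibility in an entropy-compression analysis of SGD. Bounding the bias of a data-dependent choice by mutual information is due to Russo & Zou (2016) and Xu & Raginsky (2017). To our knowledge, these ideas have not been used to obtain convergence rates for sign or normalized momentum.

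### 1.2. Why can the lag term be avoided?

Write $g^t=\nabla f(x^t;\xi^t)$ and $s^t=\mathcal S(m^t)$. The momentum recursion gives

$$(1-\theta)\langle g^t,s^t\rangle=\|m^t\|_*-\theta\langle m^{t-1},s^t\rangle\ \ge\ \|m^t\|_*-\theta\|m^{t-1}\|_*.\tag{4}$$

This is the be-the-leader inequality (Kalai & Vempala, 2005). It telescopes, and no lag appears. If $s^t$ were independent of $\xi^t$, we could replace $g^t$ by $\nabla f(x^t)$ in expectation and conclude that the method descends.

However, $s^t$ is computed from $\xi^t$, and one sample can flip a sign. Analyses based on online learning prevent this by making the update a stable function of the momentum. We instead show that, on average over time, the whole state $(x^t,m^t)$ is nearly independent of $\xi^t$, whatever the objective is.

### 1.3. Contributions

- We prove an information inequality for Algorithm 1 that needs no regularity of the objective or of $\mathcal S$ (Theorem 1). It yields a convergence bound without the lag term (Theorem 2).
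- We deduce the four rates in Table 1 (Theorems 3–5). For signSGD on convex Lipschitz problems, the rate is minimax optimal up to logarithms, including its dependence on $d$.
- We show that Theorem 2 is false from a deterministic start (Proposition 1). It therefore cannot be proved by an argument that applies to every initial state.

| Objective | Previous rate for simple momentum | This paper |
|---|---|---|
| Lipschitz gradient and Hessian | $T^{-1/4}$ | $T^{-2/7}$ |
| Lipschitz, nonconvex | none | $(\delta T)^{-1/3}$ |
| Smooth, convex | $T^{-1/3}$ | $\tilde O(T^{-1/2})$ |
| Lipschitz, convex | none | $\tilde O(T^{-1/2})$ |

*Table 1.* Dependence on $T$ with one sample per step and bounded variance. The middle column lists the best results we know. In our results, the convex rows use weight decay and the nonsmooth rows use jitter.

**Notation.** We write $\zeta^t=g^t-\nabla f(x^t)$ for the noise, and $\alpha=1-\theta$ when $\theta_t=\theta$ is constant. The number $\Delta$ is an upper bound on $\mathbb Ef(x^1)-\inf f$. Mutual information, relative entropy and total variation distance are denoted by $I(\cdot\,;\cdot)$, $\mathrm{KL}$ and $\mathrm{TV}$. Logarithms are natural. In statements with $o(1)$, the problem is fixed and $T\to\infty$.

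## 2. Simple Momentum without the Lag Term

### 2.1. Assumptions

Throughout, $\xi$ takes values in a standard Borel space and $\nabla f(x;\xi)$ is jointly measurable. We never assume that it is continuous in $x$.

**Assumption 1.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2.** Wherever $f$ is differentiable, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|_*^2\le\sigma^2$.

**Assumption 3.** For all $x,y,v$, we have $\|(\nabla^2f(x)-\nabla^2f(y))v\|_*\le\rho\|x-y\|\|v\|$.

**Assumption 4.** For all $x,y$, we have $|f(x)-f(y)|\le G\|x-y\|$.

Sun et al. state the first three assumptions in the Euclidean norm, say with constants $L_2,\sigma_2,\rho_2$. These imply ours for signSGD with $L=dL_2$, $\sigma=\sqrt d\,\sigma_2$ and $\rho=d^{3/2}\rho_2$.

### 2.2. The information inequality

Define

$$I_t:=I\big(\xi^t;(x^t,m^t)\big),\qquad J_t:=I\big(u^t;(x^{t+1},m^t)\big),$$

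$$\Lambda_T:=\max\{r,\ \mathbb E\|x^{T+1}\|,\ \mathbb E\|m^T\|_*\},\qquad \ell_T:=2\ln(e\Lambda_T/r).$$

**Theorem 1.** *For every objective and every $T\ge1$, Algorithm 1 satisfies*

$$\sum_{t=1}^T(I_t+J_t)\ \le\ d\sum_{t=1}^T\Big(\ln\frac1{\theta_t}+\lambda\gamma_t\Big)+d\,\ell_T.$$

The term $\ell_T$ is small. Put $\Gamma=\sum_{t\le T}\gamma_t$. The iterates stay in the ball of radius $r+2\Gamma$, and $m^T$ is a convex combination of $m^0,g^1,\dots,g^T$. Under Assumption 2 and either Assumption 1 or Assumption 4, it follows that $\Lambda_T=O(1+r+\Gamma)$. Hence $\ell_T=O(\ln(T/r))$ for bounded learning rates and $r\le1$.

For constant parameters and $\lambda=0$, the information per step is therefore at most

$$\mathcal I:=d\Big(\ln\frac1\theta+\frac{\ell_T}T\Big).$$

This is $(1+o(1))\,d\alpha$ whenever $\alpha\to0$ and $\alpha T/\ell_T\to\infty$.

### 2.3. Convergence of the momentum

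**Theorem 2.** *Run Algorithm 1 with constant $\gamma,\theta$ and with $\lambda=0$. Let Assumption 2 hold.*

*(a) If Assumption 1 holds and $\eta=0$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|m^t\|_*\le\frac{\Delta}{\gamma T}+2\sigma\sqrt{\mathcal I}+\frac{L\gamma}2+\frac r{\alpha T}.$$

*(b) If Assumption 4 holds and $\eta>0$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|m^t\|_*\le\frac{\Delta}{\gamma T}+\Big(2\sigma+\frac{17G}\eta\Big)\sqrt{\mathcal I}+\frac r{\alpha T}.$$

Part (a) replaces the lag term $L\gamma/\alpha$ of (3) by $L\gamma/2$, and part (b) contains no smoothness constant. The theorem does not say that $m^t$ is close to $\nabla f(x^t)$. It says that an average of recent gradients is small, which is enough for the next two theorems.

### 2.4. Second-order smoothness helps without extrapolation

Let $\bar x^t=\frac{\alpha}{1-\theta^t}\sum_{k=1}^t\theta^{t-k}x^k$ be the exponential moving average of the iterates. It is used only as the output.

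**Theorem 3.** *Let Assumptions 1–3 hold. Run Algorithm 1 with constant $\gamma,\theta$, with $\lambda=\eta=0$, and with $\alpha T\ge2$. Independently draw $\tau\in\{1,\dots,T\}$ with $\mathbb P(\tau=t)\propto1-\theta^t$. Then*

$$\mathbb E\|\nabla f(\bar x^\tau)\|_*\le\frac{2\Delta}{\gamma T}+6\sigma\sqrt{\mathcal I}+\frac{2\rho\gamma^2}{\alpha^2}+L\gamma+\frac{4r}{\alpha T}.\tag{5}$$

*In particular, let $\Delta,\sigma,\rho>0$ and $r=T^{-k}$ for any fixed $k>0$. Set*

$$\epsilon=\Big(\frac{d\,\Delta\sigma^2\sqrt\rho}{T}\Big)^{2/7},\qquad\alpha=\frac{\epsilon^2}{d\sigma^2},\qquad\gamma=\alpha\sqrt{\epsilon/\rho}.$$

*Then $\mathbb E\|\nabla f(\bar x^\tau)\|_*\le(10+o(1))\,\epsilon$.*

These parameters have the orders $1-\theta\asymp T^{-4/7}$ and $\gamma\asymp T^{-5/7}$ that Sun et al. use for their extrapolated scheme. The exponent $2/7$ is the best one possible for dimension-free guarantees (Arjevani et al., 2020).

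**Remark 1 (dimension).** Under the Euclidean assumptions of Sun et al., the noise term in (5) is of order $d\sigma_2\sqrt\alpha$, compared with their $\sqrt d\,\sigma_2\sqrt\alpha$. If the coordinates of $\nabla f(x;\xi)$ are independent for each $x$, then Theorems 2–5 hold for signSGD with $\sigma_2$ in place of $\sigma$ (Lemma 1). In that case the leading terms of (5) match those of the extrapolated scheme, dimension included.

**Remark 2 (the zero start).** Suppose that $\nabla f(0;\xi)$ has a bounded density. Then the $O(T^{-2/7})$ rate also holds for (2) started at $x^1=m^0=0$, with no added randomness. Appendix D gives the argument.

## 3. Nonsmooth and Convex Objectives

### 3.1. Convergence without smoothness

For a Lipschitz function, the standard measure of stationarity is that of Goldstein (see Zhang et al., 2020):

$$\|\nabla f(x)\|_\delta:=\inf\big\{\|g\|_*:\ g\in\mathrm{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big\},$$

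where $y$ ranges over points of differentiability.

**Theorem 4.** *Let Assumptions 2 and 4 hold, and let $\delta>0$. Run Algorithm 1 with $\lambda=0$, $\eta>0$, constant $\theta$ with $\alpha T\ge2$, and $\gamma=\alpha\delta/2$. Put $\hat G=\sigma+G/\eta$, and independently draw $\tau$ uniformly from $\{\lceil1/\alpha\rceil,\dots,T\}$. Then*

$$\mathbb E\|\nabla f(x^\tau)\|_\delta\le\frac{12\Delta}{\alpha\delta T}+102\,\hat G\sqrt{\mathcal I}+\frac{8r}{\alpha T}.$$

*In particular, let $r=T^{-k}$ for any fixed $k>0$, and set $\epsilon=(d\Delta\hat G^2/(\delta T))^{1/3}$ and $\alpha=\epsilon^2/(d\hat G^2)$. Then $\mathbb E\|\nabla f(x^\tau)\|_\delta\le(114+o(1))\,\epsilon$.*

Thus $O(d\Delta\hat G^2\delta^{-1}\epsilon^{-3})$ steps suffice. No form of convexity or subdifferential regularity is required. Any fixed amount of jitter, such as one percent of the learning rate, gives this rate. For signSGD each update remains a scalar multiple of a sign vector.

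### 3.2. Convex objectives

We now minimize over the ball $\|x\|\le R$, using

$$\lambda=1/R,\qquad\theta_t=\frac t{t+1},\qquad\gamma_t=R\ln(1+1/t),\qquad r\le R.\tag{6}$$

Without jitter the update is $x^{t+1}=\frac t{t+1}x^t-\frac R{t+1}\mathcal S(m^t)$. The schedule does not depend on $T$, $L$, $G$ or $\sigma$.

**Theorem 5.** *Let $f$ be convex, let Assumption 2 hold, and run Algorithm 1 with (6). Put $F_t=\mathbb Ef(x^t)-\min_{\|x\|\le R}f(x)$ and $\ell_T'=\ell_T+2\ln(T+1)$. The following bounds hold for every $T\ge1$.*

*(a) If Assumption 1 holds and $\eta=0$, then*

$$F_{T+1}\le2\sigma R\sqrt{\frac{d\,\ell_T'}T}+\frac{F_1+2Rr+2LR^2(1+\ln T)}{T+1}.$$

*(b) If Assumption 4 holds and $\eta>0$, then*

$$F_{T+1}\le\Big(2\sigma+\frac{68G}\eta\Big)R\sqrt{\frac{d\,\ell_T'}T}+\frac{F_1+2Rr+2GR(1+\ln T)}{T+1}.$$

For comparison, consider convex problems on the $\ell_\infty$ ball of radius $R$ whose stochastic gradients satisfy $\mathbb E\|g\|_1^2\le G^2$. Every stochastic first-order algorithm has worst-case error $\Omega(GR\min\{1,\sqrt{d/T}\})$ on this class (Agarwal et al., 2012, Theorem 1). By part (b), signSGD with simple momentum attains this bound up to logarithms.

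## 4. Sharpness of Theorem 2

**The noise term is tight for signSGD.** Let $f=0$, and let the stochastic gradient be uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_d\}$. Suppose that $d\alpha\le1$ and $t\ge1/\alpha$. Each coordinate of $m^t-\theta^tm^0$ has variance $v\asymp\alpha\sigma^2/d$, and its fourth moment is at most $3v^2+\alpha^3\sigma^4/d=O(v^2)$. The inequalities of Hölder and Jensen give $\mathbb E\|m^t\|_1=\Omega(\sigma\sqrt{d\alpha})$.

**Part (b) needs the jitter.** Let $d=1$, $\eta=\sigma=0$, $r\le\gamma/6$ and $f(x)=\frac\gamma{2\pi}\sin(2\pi x/\gamma)$. The iterates stay in $x^1+\gamma\mathbb Z$. Hence $m^t\to\cos(2\pi x^1/\gamma)\ge1/2$, for every $\theta$.

**Part (a) needs the random start.**

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $W\ge20$ be an integer, and let $\gamma>0$, $\alpha\le1/W$ and $T\ge2/\alpha$. There is a problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 with*

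$$L\le\frac{C}{\gamma W^2},\qquad\sigma\le C,\qquad\Delta\le C\gamma,$$

*on which every run of (2) from $x^1=m^0=0$ has $\frac1T\sum_{t\le T}\|m^t\|_1\ge\frac1{48W}$.*

Take $\alpha=W^{-4}$ and $T=W^5$. From the zero start, the average momentum is $\Omega(1/W)$. From a random start with $r=T^{-100}$ on the same problem, Theorem 2(a) bounds it by $O(1/W^2)$.

## 5. Concluding Remarks

Simple momentum gives sign methods the convergence exponents that were previously obtained by changing the update. The reason is that an invertible iteration which nearly preserves volume cannot keep correlating its steps with fresh noise.

The argument has limits. It uses the ambient dimension, so for the Euclidean and spectral norms the noise term has a larger dimension factor than in the classical analysis. We do not prove that the dependence on $d$ in Theorems 3 and 4 is optimal, or that Theorems 3–5 need the random start. The Nesterov and Lion updates do not have the invertible form used here and are not covered.

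---

# Supplementary Materials

## A. Technical Lemmas

Appendix B, which uses neither lemma, shows that every state of Algorithm 1 has a Lebesgue density. By Rademacher's theorem, a Lipschitz $f$ is therefore differentiable at every iterate almost surely.

**Lemma 1.** *Let $f$ be locally Lipschitz and let Assumption 2 hold. Then*

$$|\mathbb E\langle\zeta^t,s^t\rangle|\le2\sigma\sqrt{I_t}.\tag{7}$$

*For constant $\theta$ and $1\le j\le t$,*

$$\mathbb E\Big\|\alpha\sum_{k=j}^t\theta^{t-k}\zeta^k\Big\|_*\le\sigma\sqrt{d\alpha}.\tag{8}$$

*Suppose that $\mathcal S=\mathrm{Sign}$, and that for each $x$ the noise has independent coordinates and Euclidean variance at most $\sigma_2^2$. Then both bounds hold with $\sigma_2$ in place of $\sigma$.*

**Lemma 2.** *Let Assumption 4 hold and let $\eta>0$. Put $\psi(x,m)=\langle\nabla f(x),\mathcal S(m)+\lambda x\rangle$. If $\lambda=0$, set $\kappa=1$. If $\lambda>0$, assume $r\le1/\lambda$ and set $\kappa=2$. Then*

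$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\gamma_t\,\mathbb E\psi(x^t,m^t)+\frac{17\kappa G}{\eta}\gamma_t\sqrt{J_t}.$$

## B. Proof of Theorem 1

Put $n=2T$. List the random inputs as

$$(\omega_1,\dots,\omega_n)=(\xi^1,u^1,\dots,\xi^T,u^T),$$

and the states as

$$z_0=(x^1,m^0),\qquad z_{2t-1}=(x^t,m^t),\qquad z_{2t}=(x^{t+1},m^t).$$

**Each half-step is invertible.** For fixed $\xi^t$, step 1 is the map

$$(x,m)\mapsto\big(x,\ \theta_tm+(1-\theta_t)\nabla f(x;\xi^t)\big).$$

It fixes $x$, and for each $x$ it is an invertible affine map of $m$. Hence it is a bijection of $\mathbb R^{2d}$. The map and its inverse are jointly measurable in the state and $\xi^t$. By Fubini's theorem, it multiplies Lebesgue measure by $\theta_t^d$.

For fixed $u^t$, step 2 fixes $m$ and is an invertible affine map of $x$ for each $m$. It is likewise a bijection with measurable inverse, and it multiplies Lebesgue measure by $e^{-d\lambda\gamma_tu^t}$.

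**The information adds up.** The chain rule gives

$$I(\omega_1,\dots,\omega_n;z_n)=\sum_{k=1}^nI(\omega_k;z_n\mid\omega_{k+1},\dots,\omega_n).$$

Given $\omega_{k+1},\dots,\omega_n$, the states $z_k$ and $z_n$ determine each other. Moreover, $(\omega_k,z_k)$ is independent of these later inputs. The $k$-th summand therefore equals $I(\omega_k;z_k)$, and

$$\sum_{t=1}^T(I_t+J_t)=I(\omega;z_n).\tag{9}$$

**The final state holds little information.** Let $V$ and $V_*$ be the volumes of the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$. The initial state is independent of $\omega$ and is uniform on a set of volume $VV_*r^{2d}$. Given $\omega$, the state $z_n$ is therefore uniform on a set of volume

$$v(\omega)=VV_*r^{2d}\prod_{t=1}^T\theta_t^d\,e^{-d\lambda\gamma_tu^t}.$$

The same reasoning shows that every $z_k$ has a density.

We may assume that $\Lambda:=\Lambda_T$ is finite. Since $\int e^{-a\|x\|}dx=d!\,V/a^d$, the function

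$$q(x,m)=\frac{(d/\Lambda)^{2d}}{(d!)^2VV_*}\exp\Big(-\frac d\Lambda\big(\|x\|+\|m\|_*\big)\Big)$$

is a probability density. From $d!\le d^d$ and the definition of $\Lambda$, we get

$$\mathbb E\ln\frac1{q(z_n)}\le\ln(VV_*)+2d\ln(e\Lambda).$$

For every fixed density $q$, one has $I(\omega;z_n)\le\mathbb E\,\mathrm{KL}(P_{z_n|\omega}\,\|\,q)$. Using $\mathbb Eu^t=1$, we obtain

$$I(\omega;z_n)\le\mathbb E\ln\frac1{v(\omega)}+\mathbb E\ln\frac1{q(z_n)}\le d\sum_{t=1}^T\Big(\ln\frac1{\theta_t}+\lambda\gamma_t\Big)+2d\ln\frac{e\Lambda}r.$$

Together with (9), this proves the theorem. ∎

## C. Proof of Theorem 2

Sum (4) over $t$ and use $\|m^0\|_*\le r$. This gives

$$\sum_{t=1}^T\|m^t\|_*\le\sum_{t=1}^T\langle g^t,s^t\rangle+\frac r\alpha.$$

Taking expectations and applying (7),

$$\sum_{t=1}^T\mathbb E\|m^t\|_*\le\sum_{t=1}^T\mathbb E\langle\nabla f(x^t),s^t\rangle+2\sigma\sum_{t=1}^T\sqrt{I_t}+\frac r\alpha.\tag{10}$$

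By Theorem 1 and the Cauchy–Schwarz inequality, each of $\sum_t\sqrt{I_t}$ and $\sum_t\sqrt{J_t}$ is at most $T\sqrt{\mathcal I}$.

In case (a), smoothness gives

$$f(x^{t+1})\le f(x^t)-\gamma\langle\nabla f(x^t),s^t\rangle+L\gamma^2/2.$$

The first sum on the right of (10) is therefore at most $\Delta/\gamma+TL\gamma/2$.

In case (b), Lemma 2 bounds the same sum by $\Delta/\gamma+(17G/\eta)\,T\sqrt{\mathcal I}$.

Dividing (10) by $T$ proves both claims. ∎

## D. Proof of Theorem 3

Fix $t$, and let $w_k=\alpha\theta^{t-k}/(1-\theta^t)$ for $1\le k\le t$. These weights sum to one. Expand each $\nabla f(x^k)$ around $\bar x^t=\sum_kw_kx^k$. The linear terms cancel, so Assumption 3 and Jensen's inequality give

$$\Big\|\nabla f(\bar x^t)-\sum_kw_k\nabla f(x^k)\Big\|_*\le\frac\rho2\sum_kw_k\|x^k-\bar x^t\|^2\le\frac\rho2\sum_{k,l}w_kw_l\|x^k-x^l\|^2.$$

Since $\|x^k-x^l\|\le\gamma|k-l|$, the last expression is at most $\rho\gamma^2\,\mathrm{Var}_w(k)$. Comparison with the geometric distribution gives

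$$(1-\theta^t)\,\mathrm{Var}_w(k)\le\sum_{j\ge0}\alpha\theta^j\Big(j-\frac\theta\alpha\Big)^2=\frac\theta{\alpha^2}.$$

Unrolling the momentum, we have

$$m^t=\theta^tm^0+(1-\theta^t)\sum_kw_k\nabla f(x^k)+\alpha\sum_{k=1}^t\theta^{t-k}\zeta^k.$$

These facts and (8) imply

$$(1-\theta^t)\,\mathbb E\|\nabla f(\bar x^t)\|_*\le\mathbb E\|m^t\|_*+\theta^tr+\sigma\sqrt{d\alpha}+\frac{\rho\gamma^2}{\alpha^2}.$$

Now sum over $t$. We have $\sum_t\theta^t\le1/\alpha$, hence $\sum_t(1-\theta^t)\ge T/2$. Also $d\alpha\le\mathcal I$. Theorem 2(a) then gives (5).

For the stated parameters, $\ell_T=O(\ln T)$ and $\alpha T\asymp T^{3/7}$, so $\mathcal I=(1+o(1))\,d\alpha$. The first three terms of (5) equal $2\epsilon$, $(6+o(1))\epsilon$ and $2\epsilon$. The last two are $o(\epsilon)$. ∎

**Proof of Remark 2.** The iterates of (2) lie in $\gamma\mathbb Z^d$. Repeat Appendix B, using counting measure on this lattice in place of Lebesgue measure for $x$. Step 2 preserves the resulting product measure, and step 1 multiplies it by $\theta^d$.

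Take $(0,m^1)$ as the initial state and $\xi^2,\dots,\xi^T$ as the inputs. If $K$ bounds the density of $\nabla f(0;\xi)$, then the initial density is at most $K\alpha^{-d}$. Given the inputs, the final density is at most $K\alpha^{-d}\theta^{-dT}$.

Replace the $x$-factor of $q$ by the uniform distribution on the $(2T+1)^d$ lattice points with $\|x\|_\infty\le\gamma T$. We obtain

$$\sum_{t=2}^TI_t\le dT\ln\frac1\theta+\ln(KV_*)+d\ln\frac{e\Lambda_T(2T+1)}\alpha=dT\ln\frac1\theta+O(\ln T).$$

For $t=1$, use $|\mathbb E\langle\zeta^1,s^1\rangle|\le\sigma$ in place of (7). The proofs of Theorems 2(a) and 3 are otherwise unchanged. ∎

## E. Proof of Theorem 4

Let $W=\lceil1/\alpha\rceil$, so that $\theta^W\le1/2$. For $t\ge W$,

$$m^t-\theta^Wm^{t-W}=\alpha\sum_{k=t-W+1}^t\theta^{t-k}\big(\nabla f(x^k)+\zeta^k\big).$$

The weights on the right sum to $1-\theta^W\ge1/2$. Every $x^k$ in the sum lies within distance $2\gamma(W-1)\le\delta$ of $x^t$. By (8),

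$$\tfrac12\,\mathbb E\|\nabla f(x^t)\|_\delta\le\mathbb E\|m^t\|_*+\tfrac12\,\mathbb E\|m^{t-W}\|_*+\sigma\sqrt{d\alpha}.$$

There are at least $T/2$ indices in $\{W,\dots,T\}$. Averaging over them gives

$$\mathbb E\|\nabla f(x^\tau)\|_\delta\le\frac6T\sum_{t=1}^T\mathbb E\|m^t\|_*+\frac{2r}T+2\sigma\sqrt{\mathcal I}.$$

Theorem 2(b) with $\gamma=\alpha\delta/2$ gives the first claim. For the stated parameters, its three terms are $12\epsilon$, $(102+o(1))\epsilon$ and $o(\epsilon)$. ∎

## F. Proof of Theorem 5

Each $x^{t+1}$ is a convex combination of $x^t$ and $-Rs^t$, so all iterates lie in the ball of radius $R$. Let $x^*$ minimize $f$ over this ball, and put

$$b_t=\mathbb E\langle\nabla f(x^t),Rs^t+x^*\rangle.$$

With $\psi$ as in Lemma 2, convexity gives

$$R\,\mathbb E\psi(x^t,m^t)=\mathbb E\langle\nabla f(x^t),x^t-x^*\rangle+b_t\ge F_t+b_t.\tag{11}$$

**One step in case (a).** Here $x^{t+1}-x^t=-(Rs^t+x^t)/(t+1)$, which has norm at most $2R/(t+1)$. Smoothness and (11) give

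$$(t+1)F_{t+1}\le tF_t-b_t+\frac{2LR^2}{t+1}.\tag{12}$$

**One step in case (b).** We have $\frac R{t+1}\le\gamma_t\le\frac Rt$ and $|\psi|\le2G$. Replacing $\gamma_t$ by $R/(t+1)$ in the main term of Lemma 2 therefore costs at most $2GR/(t(t+1))$. Using (11) and $(t+1)\gamma_t\le2R$, we get

$$(t+1)F_{t+1}\le tF_t-b_t+\frac{2GR}t+\frac{68GR}\eta\sqrt{J_t}.\tag{13}$$

**The sum of the $b_t$.** Let $M^t=(t+1)m^t=m^0+g^1+\dots+g^t$. Then $\langle g^t,s^t\rangle\ge\|M^t\|_*-\|M^{t-1}\|_*$, and so

$$\sum_{t=1}^T\langle g^t,Rs^t+x^*\rangle\ge R\|M^T\|_*-Rr+\langle M^T-m^0,x^*\rangle\ge-2Rr.$$

Since $\mathbb E\langle\zeta^t,x^*\rangle=0$, inequality (7) yields

$$-\sum_{t=1}^Tb_t\le2Rr+2\sigma R\sum_{t=1}^T\sqrt{I_t}.$$

**Conclusion.** Under (6), we have $\sum_t\ln(1/\theta_t)=\sum_t\lambda\gamma_t=\ln(T+1)$. By Theorem 1, each of $\sum_t\sqrt{I_t}$ and $\sum_t\sqrt{J_t}$ is at most $\sqrt{Td\,\ell_T'}$. Summing (12) or (13) and dividing by $T+1$ completes the proof. ∎

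## G. Proof of Proposition 1

Replacing $f(x;\xi)$ by $\gamma f(x/\gamma;\xi)$ reduces the claim to $\gamma=1$. Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$ that equals 1 on the Euclidean ball of radius $1/2$ and vanishes outside the unit ball.

**Construction.** For $0\le k\le T$, the *nodes of level $k$* are the points $(iW,kW)$ with $|i|\le k$ and $i\equiv k\pmod 2$. From each node $a$, draw the two *edges* to $a+W(e,1)$, where $e=\pm1$. Put

$$\chi_l=\chi\Big(\frac{4(l-W/2)}W(1,1)\Big),\qquad A_k=\frac{1-3^{k-T-1}}{\sum_{l=1}^{W-1}\theta^{-l}\chi_l}.$$

At least $W/10$ of the $\chi_l$ equal 1, and $1\le\theta^{-l}\le4$ for $0\le l\le W$. Hence $A_k\le10/W$ and $A_k\sum_l\chi_l\ge1/6$.

Writing $k$, $e$ and $c$ for the starting level, the direction and the midpoint of an edge, define

$$f(x)=\sum_{\text{edges}}A_k\big\langle(e,-1),x-c\big\rangle\,\chi\Big(\frac{4(x-c)}W\Big)-\frac{x_2\,\chi(2x)}{W^2},$$

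$$f(x;\xi)=f(x)+\xi\sum_{\text{nodes }a}(x_1-a_1)\,\chi\big(2(x-a)\big),$$

where $\xi$ is a uniform random sign. The summands of $f$ have disjoint supports, and so do those of the noise. Thus $|f|=O(1)$, $\|\nabla^2f\|=O(W^{-2})$, and the gradient noise is $O(1)$.

At the point $a+l(e,1)$ of an edge, with $1\le l<W$, the stochastic gradient is $A_k\chi_l(e,-1)$. At a node it is $(\xi,0)$, except at the origin, where it is $(\xi,-W^{-2})$. In particular, $m_2^t<0$ for as long as the iterates follow the edges.

**The iterates follow the edges.** We show by induction that, at time $t=kW+1$, the iterate is a node of level $k$ and $E_k:=m_1^{t-1}/\alpha$ satisfies $|E_k|<\frac12\,3^{k-T-1}$. This holds for $k=0$.

Assume it for $k$, and set $e=-\xi^t$. After $l<W$ steps along the edge with direction $e$,

$$\frac{\theta^{-l}m_1^{t+l}}\alpha=\theta E_k-e\Big(1-A_k\sum_{j=1}^l\theta^{-j}\chi_j\Big).$$

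The bracket is at least $3^{k-T-1}$. Hence $m_1^{t+l}$ has sign $-e$, and the next step is again $(e,1)$. Taking $l=W-1$ gives

$$|E_{k+1}|\le|E_k|+3^{k-T-1}<\tfrac12\,3^{k-T},$$

which completes the induction.

**The momentum stays large.** All the $g_2^t$ are nonpositive, and each traversed edge contributes at least $1/6$ to $\sum_t|g_2^t|$. Since $T\ge2/\alpha\ge2W$,

$$\sum_{t=1}^T|m_2^t|=\sum_{t=1}^T(1-\theta^{T-t+1})\,|g_2^t|\ge\frac12\cdot\frac16\Big\lfloor\frac T{2W}\Big\rfloor\ge\frac T{48W}.\qquad∎$$

## H. Proofs of Technical Lemmas

### H.1. Proof of Lemma 1

Let $P$ and $Q$ have densities $p$ and $q$ with respect to a common measure, and let $Y$ be square integrable under both. Factor $p-q=(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$. The Cauchy–Schwarz inequality and the standard bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$ give

$$|\mathbb E_PY-\mathbb E_QY|\le\sqrt{2(\mathbb E_PY^2+\mathbb E_QY^2)\,\mathrm{KL}(P\|Q)}.\tag{14}$$

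Let $P$ be the joint law of $\xi^t$ and $(x^t,m^t)$, and let $Q$ be the product of these two marginals. Then $\mathrm{KL}(P\|Q)=I_t$. Take

$$Y=\langle\nabla f(x;\xi)-\nabla f(x),\mathcal S(m)\rangle.$$

Under both laws, $\xi$ is independent of $x$. Hence both second moments are at most $\sigma^2$. Under $Q$, the sample is independent of the whole state, so $\mathbb E_QY=0$. Now (14) gives (7).

By John's theorem, there is a Euclidean norm $|\cdot|$ with $|v|\le\|v\|_*\le\sqrt d\,|v|$ for all $v$. The $\zeta^k$ are martingale differences, so

$$\mathbb E\Big|\alpha\sum_{k=j}^t\theta^{t-k}\zeta^k\Big|^2\le\frac{\alpha^2\sigma^2}{1-\theta^2}\le\alpha\sigma^2.$$

This proves (8).

For the last claim, (8) follows by the same computation with $|\cdot|=\|\cdot\|_2$. For (7), put $I_{t,i}=I(\zeta_i^t;m^t\mid x^t)$. Conditional independence of the coordinates and data processing give

$$\sum_iI_{t,i}\le I(\zeta^t;m^t\mid x^t)\le I(\xi^t;m^t\mid x^t)=I_t.$$

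Apply (14) with $Y=\zeta_i\,\mathrm{Sign}(m_i)$. Here $P$ is the law of $(x^t,\zeta_i^t,m^t)$, and $Q$ makes $\zeta_i^t$ and $m^t$ conditionally independent given $x^t$. We obtain

$$|\mathbb E\,\zeta_i^ts_i^t|\le2\sqrt{\mathbb E(\zeta_i^t)^2\,I_{t,i}}.$$

Summing over $i$ and applying Cauchy–Schwarz gives $2\sigma_2\sqrt{I_t}$. ∎

### H.2. Proof of Lemma 2

Write $\gamma=\gamma_t$. The maps $\Psi_w(x,m)=(\Phi_{\gamma w}(x,m),m)$ form the flow of

$$\dot x=-\gamma(\mathcal S(m)+\lambda x),\qquad\dot m=0.$$

They are Borel bijections with $\Psi_w\circ\Psi_{w'}=\Psi_{w+w'}$. Let $P_w$ be the law of $\Psi_w(x^t,m^t)$. Bijections preserve total variation, so

$$\mathrm{TV}(P_{u+w},P_u)=\mathrm{TV}(P_w,P_0)\qquad\text{for all }u,w.\tag{15}$$

**The law is almost invariant under the flow.** Let $\bar P$ be the law of $(x^{t+1},m^t)$, and put $D(u)=\mathrm{TV}(P_u,\bar P)$. Since $u^t$ is independent of $(x^t,m^t)$, we have $J_t=\mathbb E\,\mathrm{KL}(P_{u^t}\|\bar P)$. The inequalities of Pinsker and Jensen give $\mathbb ED(u^t)\le\sqrt{J_t/2}$.

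Let $0\le w\le\eta$. By (15), $\mathrm{TV}(P_w,P_0)\le D(u)+D(u+w)$ for every $u$. Average this over $u\in[1-\eta,1]$. Both $u$ and $u+w$ then range over half of the support of $u^t$, so

$$\mathrm{TV}(P_w,P_0)\le4\,\mathbb ED(u^t)\le\sqrt{8J_t}.$$

Every $w\in[0,1+\eta]$ is a sum of at most $3/\eta$ numbers in $[0,\eta]$. By (15) and the triangle inequality,

$$\mathrm{TV}(P_w,P_0)\le\frac3\eta\sqrt{8J_t}\qquad(0\le w\le1+\eta).\tag{16}$$

**Descent.** Each $P_w$ has a density. By the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $\Phi_{\gamma w}(x^t,m^t)$ for almost every $w$. The function $w\mapsto f(\Phi_{\gamma w}(x^t,m^t))$ is Lipschitz on $[0,2]$, so it is the integral of its derivative. Therefore

$$\mathbb Ef(x^{t+1})-\mathbb Ef(x^t)=-\gamma\,\mathbb E\int_0^{u^t}\big(\mathbb E_{P_w}\psi\big)\,dw.$$

For $w\ge0$, we have $|\psi|\le\kappa G$ almost surely under $P_w$. When $\lambda>0$, this is because the forward flow preserves the ball $\|x\|\le1/\lambda$. By (16), for $0\le w\le1+\eta$,

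$$|\mathbb E_{P_w}\psi-\mathbb E_{P_0}\psi|\le2\kappa G\cdot\frac3\eta\sqrt{8J_t}\le\frac{17\kappa G}\eta\sqrt{J_t}.$$

Since $\mathbb Eu^t=1$, the lemma follows. ∎
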